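\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\K}{\mathcal K}
\newcommand{\SE}{\operatorname{SE}(3)}
\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\Gh}{\widehat G}
\newcommand{\dhat}{\hat d}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Hidden Convexity and Optimality of Geodesics in the Sub-Riemannian Problem on the Group of Motions of Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the balls of the sub-Riemannian problem on $\SE$ become convex in explicit coordinates once the signed length $\int u_3\,dt$ of the motion and its homotopy class are also prescribed. For this lifted problem we find the exact cut time of every geodesic with nonconstant forward control $u_3$. The original problem then reduces to minimizing a function of one real variable. For end points outside an explicit hypersurface this function is analytic, and its minimum points are in bijection with the optimal controls.
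\end{abstract}

\section{Introduction}\label{sec:1}

This paper is about global optimality in the sub-Riemannian (SR) problem on the group $\SE$ of rigid motions of $\R^3$. A body may move forward or backward along its axis and may turn this axis in any direction, but it may neither slide sideways nor roll. One looks for the shortest motion between two given placements. The problem arises in motion planning and in the tracking of fibres and vessels in three-dimensional images~\cite{DGDM,DMMP}.

The planar version, on $\operatorname{SE}(2)$, was solved by Moiseev and Sachkov~\cite{MS,S}. The nilpotent approximation of the spatial problem was solved by Myasnichenko~\cite{My}, see also~\cite{MM}. On $\SE$ itself, Duits, Ghosh, Dela Haije and Mashtakov~\cite{DGDM} proved Liouville integrability. For geodesics with zero roll momentum $u_6$ and without cusps they found explicit formulas, and they proved that the planar ones are optimal. Mashtakov and Popov~\cite{MP} obtained all extremal controls with $u_6=0$, by expressing them through the integral of the forward control. Bor, Jackman and Tabachnikov~\cite{BJT} related the same geodesics to Kirchhoff rods and found the globally minimizing ones in $\R^3\times S^2$. For general boundary conditions in $\R^3\times S^2$, shortest paths have been computed numerically~\cite{DMMP}. We do not know of a published method that singles out the optimal extremal for a general end point in $\SE$.

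Write a point of $\SE$ as $(x,R)\in\R^3\times\SO$. Let $n=Re_3$ be the axis of the body, and let $E_m$ generate the rotations about $e_m$. After a scaling of $\R^3$, the problem is
\begin{equation}\label{eq:sys}
\dot x=u_3n,\qquad \dot R=R(u_4E_1+u_5E_2),\qquad \int_0^{t_1}\sqrt{u_3^2+u_4^2+u_5^2}\,dt\to\min .
\end{equation}
We abbreviate $u=u_3$, $w=u_4+iu_5$, $\omega=(u,w)\in\R^3$, and denote by $d(g)$ the SR distance from the identity $e$ to $g$.

The integral used in~\cite{MP} is the signed length of the spatial path,
$$U(t)=\int_0^t u_3\,ds .$$
Our starting point is to make $U$ a state variable. Let $\Gh=\widetilde{\SE}\times\R$, where $\widetilde{\SE}$ is the universal (double) cover. The \emph{lifted problem} is~\eqref{eq:sys} together with $\dot U=u_3$. It is a left-invariant SR problem on $\Gh$ with growth vector $(3,6,7)$, and $\dhat(g)$ denotes its distance from the identity. In this problem a motion competes with the motions that have the same end placements, the same homotopy class and the same signed length.

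By the Pontryagin maximum principle, the normal extremal controls on $\Gh$ satisfy
\begin{equation}\label{eq:ham}
\begin{array}{lll}
\dot p_1=-p_3u_5, & \dot p_2=p_3u_4, & \dot p_3=p_1u_5-p_2u_4,\\
\dot u_4=p_2u_3-u_5u_6,\quad & \dot u_5=u_4u_6-p_1u_3,\quad & u_3=p_3+c .
\end{array}
\end{equation}
Here $u_6$ and the momentum $c$ conjugate to $U$ are constant. The case $c=0$ is the system for $\SE$ from~\cite{DGDM,MP}. A \emph{geodesic} will always mean a normal one, with $|\omega|=1$, defined on all of $\R$. No restriction on $u_6$ is imposed.

For the arc of a geodesic with midpoint $\tau$ and length $t$, put $s_0=\tau-t/2$, $s_1=\tau+t/2$ and
\begin{equation}\label{eq:f}
f(\tau,t)=\bigl(x(s_1)-x(s_0)\bigr)\cdot\bigl(n(s_1)-n(s_0)\bigr).
\end{equation}
If $u_3$ is not constant, choose $\tau$ with $\dot u_3(\tau)\ne0$ and define
\begin{equation}\label{eq:T}
T=\inf\{t>0:\ f(\tau,t)=0\}\in(0,\infty].
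\end{equation}
Let $Z$ be the hypersurface $x\cdot(n-e_3)=0$, in $\SE$ or in $\Gh$. An arc translated so as to start at $e$ ends in $Z$ exactly when $f=0$.

In Section~\ref{sec:2} we construct a map $X:\Gh\to\R^6$ through which the distance factors. In Section~\ref{sec:3} we prove that $X$ takes the balls to convex sets. In Section~\ref{sec:4} we deduce that $T$ does not depend on $\tau$ and is the exact cut time in $\Gh$ of every geodesic with nonconstant $u_3$. In Section~\ref{sec:5} we return to $\SE$. The lifts of a point form a parabola in $\R^6$, and $d$ is the first time at which a growing convex set touches this parabola. For points outside $Z$, the points of contact correspond bijectively to the optimal controls. The results are collected in Section~\ref{sec:6}.

Two ingredients of the proofs are borrowed. The upper bound for the cut time is the reflection argument of~\cite{MS,S}, used also on the Engel group in~\cite{AS}. The lower bound is modelled on the sufficiency theorems of Mangasarian and Arrow for Hamiltonians that are concave in the state~\cite{Ma,SS}. What is new here is the coordinates in which this concavity holds. They replace the usual estimates of the Jacobian of the exponential map.

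We use the following standard facts~\cite[Chs.~3, 4, 8, 11, 12]{ABB}.
\begin{enumerate}
\item[(F1)] Balls are compact, the distance is continuous, and minimizers exist. A minimizer that is not abnormal is normal, hence analytic. Short arcs of geodesics are minimizing.
\item[(F2)] A geodesic without abnormal segments is not minimizing beyond a conjugate point.
\item[(F3)] Suppose a point is reached by a unique minimizer, which is not abnormal and does not end at a conjugate point. Then the minimizers to nearby points are given by the local inverse of the exponential map.
\item[(F4)] For a distribution of step two, such as~\eqref{eq:sys} on $\SE$, all minimizers are normal.
\end{enumerate}

\begin{rem}\label{rem:1}
The function $f$ is explicit, by the classical integration of Kirchhoff's case of a body in a fluid. The vector $\mathbf p=R\,(p_1,p_2,p_3)^{\top}$ and the number $W=p_1u_4+p_2u_5+p_3u_6$ are constant, and~\eqref{eq:ham} gives
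\begin{equation}\label{eq:quartic}
\dot u^2=\bigl(|\mathbf p|^2-(u-c)^2\bigr)(1-u^2)-\bigl(W-u_6(u-c)\bigr)^2 .
\end{equation}
If $u$ is not constant, then $\mathbf p\neq0$ and $n\cdot\mathbf p=p_3=u-c$. The longitude of $n$ about $\mathbf p$ has derivative $|\mathbf p|(W-u_6p_3)/(|\mathbf p|^2-p_3^2)$, and
$$|\mathbf p|^2x=(n\times\dot n+u_6n)\times\mathbf p+\mathbf p\int up_3\,ds .$$
Thus $f$ is expressed by elliptic functions and integrals. Of these formulas we shall need only~\eqref{eq:quartic}.
\end{rem}

\section{Expression for the Hamiltonian via a Gram matrix}\label{sec:2}

Write the quaternions as $\HH=\CC\oplus\CC j$ with $k=ij$, and identify $e_3,e_1,e_2$ with $i,j,k$. A dot denotes the Euclidean scalar product. For $z,z'\in\CC$ put $[z,z']=\Im(\bar zz')$, so that $[z,z']=iz\cdot z'$.

A point of $\Gh$ is a triple $(q,r,U)\in\HH\times\HH\times\R$ with $|q|=1$ and $q\cdot r=0$. It acts by $Rv=qv\bar q$, and $x=2r\bar q$. The product is $(q,r,U)(q',r',U')=(qq',\,qr'+rq',\,U+U')$, and the control system is
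\begin{equation}\label{eq:quat}
2\dot q=q\,wj,\qquad 2\dot r=r\,wj+u\,qi,\qquad \dot U=u .
\end{equation}
Write $q=A+Qj$ and $r=B+Sj$ with $A,B,Q,S\in\CC$. Put
$$\eps=e^{-U/2},\quad C=B-iA,\quad y=r-iA=C+Sj,\quad M=|y|^2,\quad F=[Q,S].$$
We have $x\cdot n=2r\cdot qi=2([A,B]-F)$, $x\cdot e_3=2r\cdot iq=2([A,B]+F)$ and $2y=(x-e_3-n)q$. Therefore
\begin{equation}\label{eq:geom}
x\cdot(n-e_3)=-4F,\qquad 4M=|x-e_3-n|^2 .
\end{equation}

The map $\rho_\theta:(Q,S)\mapsto e^{i\theta}(Q,S)$ is an automorphism of $\Gh$, and the map $\iota:(Q,S)\mapsto(\bar Q,\bar S)$ is an anti-automorphism. Both leave $A,B,U$ unchanged. If a control $(u,w)(s)$, $s\in[0,t]$, steers $e$ to $g$, then
\begin{equation}\label{eq:sym}
(u,e^{i\theta}w)(s)\ \text{ steers $e$ to }\rho_\theta g,\qquad (u,\bar w)(t-s)\ \text{ steers $e$ to }\iota g .
\end{equation}
So $\dhat$ is invariant under the group $\operatorname{O}(2)$ generated by these maps. The rotations preserve $F$, and $\iota$ changes its sign.

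Define
\begin{equation}\label{eq:X}
X=\bigl(\eps A,\ \eps B,\ \eps^2/2,\ M/2\bigr):\ \Gh\to\CC^2\times\R^2=\R^6 .
\end{equation}
The Gram matrix of the four quaternions $\eps,\eps i,q,y$ is
$$
\Gamma=\begin{pmatrix}
\eps^2&0&\Re\eps A&\Re\eps C\\
0&\eps^2&\Im\eps A&\Im\eps C\\
\Re\eps A&\Im\eps A&1&0\\
\Re\eps C&\Im\eps C&0&M
\end{pmatrix},\qquad \det\Gamma=\eps^4F^2 .
$$
It is an \emph{affine} function of $X$, so $\Gamma(Y)$ is defined for all $Y\in\R^6$. Let $\K$ be the convex set of those $Y$ for which $\Gamma(Y)$ is positive semidefinite and $\Gamma_{11}(Y)>0$. Let $\K^\circ$ be the open set where $\Gamma(Y)$ is positive definite.

\begin{lem}\label{lem:1}
$X$ is a proper map of $\Gh$ onto $\K$. Its fibres are the $\operatorname{O}(2)$-orbits, and $X^{-1}(\K^\circ)=\Gh\setminus Z$. Hence $\dhat=D\circ X$ for a continuous function $D$ on $\K$.
\end{lem}
\begin{proof}
A point of $\K$ determines $\eps>0$, $A$, $B$ and $M$. To find its preimages we must solve
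$$|Q|^2=1-|A|^2,\qquad Q\cdot S=-A\cdot C,\qquad |S|^2=M-|C|^2 .$$
The right-hand sides are the entries of the Schur complement of the upper left block of $\Gamma$, which is positive semidefinite. So a solution exists, and it is unique up to $\operatorname{O}(2)$. The map is proper because $|r|\le\sqrt M+1$. The remaining claims follow from~\eqref{eq:geom} and~\eqref{eq:sym}.
\end{proof}

Let $g\omega$ and $\omega g$ be the left and right translates to $g$ of the horizontal vector $\omega$ at $e$. For a covector $\ell=(a,b,\kappa,\nu)\in\CC^2\times\R^2$, define $\nabla^\pm\ell\in\R^3$ at $g$ by
$$\ell\cdot dX(g\omega)=\nabla^+\ell\cdot\omega,\qquad \ell\cdot dX(\omega g)=\nabla^-\ell\cdot\omega .$$
Let $v_1,\dots,v_4$ be the standard basis of $\R^4$, and identify $1,i\in\CC$ with $v_1,v_2$. Associate with $\ell$ a bivector and a number:
$$\pi_\ell=\nu\,v_3\wedge v_4+ia\wedge v_3+ib\wedge v_4-\kappa\,v_1\wedge v_2,\qquad \Pf\ell=[a,b]+\kappa\nu .$$
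For $Y\in\K$, let $2h(Y,\ell)$ be the length of $\pi_\ell$ in the seminorm induced by $\Gamma(Y)$ on $\Lambda^2\R^4$.

\begin{lem}\label{lem:2}
At every point of $\Gh$,
\begin{equation}\label{eq:key}
|\nabla^\pm\ell|^2=h(X,\ell)^2\pm\tfrac12\eps^2F\,\Pf\ell ,
\end{equation}
and the $u$-component of $\nabla^+\ell-\nabla^-\ell$ equals $-\nu F$. If $\Pf\ell=0$, then $h(\cdot,\ell)$ is concave on $\K$ and nondecreasing in $M$.
\end{lem}
\begin{proof}
By~\eqref{eq:quat},
$$2\dot A=-Q\bar w,\quad 2\dot B=-S\bar w+iuA,\quad 2\dot\eps=-u\eps,\quad \tfrac{d}{dt}|r|^2=u([A,B]-F).$$
Also $M=|r|^2+|A|^2-2[A,B]$. Put
$$\alpha=\eps a+i\nu C,\qquad \beta=\eps b-i\nu A,\qquad \sigma=\nu[A,C]-\eps(a\cdot A+b\cdot C)-\kappa\eps^2 .$$
Differentiating $\ell\cdot X$, we get
\begin{equation}\label{eq:grad}
2\nabla^+\ell=\bigl(\sigma-\nu F,\ -\bar\alpha Q-\bar\beta S\bigr).
\end{equation}
The linear map that sends $v_1,\dots,v_4$ to $\eps,\eps i,q,y$ takes $\pi_\ell$ to the bivector
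$$\Pi=\sigma\,1\wedge i+\nu F\,j\wedge k+i\alpha\wedge Qj+i\beta\wedge Sj\in\Lambda^2\HH .$$
Therefore
$$4h^2=|\Pi|^2=\sigma^2+\nu^2F^2+|\alpha|^2|Q|^2+|\beta|^2|S|^2+2(\alpha\cdot\beta)(Q\cdot S).$$
The last three terms add up to $|\bar\alpha Q+\bar\beta S|^2-2[\alpha,\beta]F$. Hence
$$4|\nabla^+\ell|^2=4h^2+2F\bigl([\alpha,\beta]-\nu\sigma\bigr).$$
Finally,
$$[\alpha,\beta]=\eps^2[a,b]-\eps\nu(a\cdot A+b\cdot C)+\nu^2[A,C]=\eps^2\Pf\ell+\nu\sigma .$$
This proves~\eqref{eq:key} for $\nabla^+$. Since $X\circ\iota=X$, the vector $\nabla^-\ell$ at $g$ is $\nabla^+\ell$ at $\iota g$ with its $w$-component conjugated. At $\iota g$ the function $F$ has the opposite sign and $\sigma$ has the same value. This gives~\eqref{eq:key} for $\nabla^-$, and the claim about $u$-components.

We have $\pi_\ell\wedge\pi_\ell=-2\Pf\ell\;v_1\wedge v_2\wedge v_3\wedge v_4$. So if $\Pf\ell=0$, then $\pi_\ell=v\wedge v'$ for some $v,v'\in\R^4$. In this case $2h=\sqrt{\det N}$, where $N$ is the $2\times2$ Gram matrix of $v,v'$ with respect to $\Gamma(Y)$. The matrix $N$ is affine in $Y$, and it is nondecreasing in $M$ as a quadratic form. On positive semidefinite matrices,
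$$\sqrt{\det N}=\inf\{\tfrac12\operatorname{tr}(NN'):\ N'>0,\ \det N'=1\},$$
and this function is concave and monotone.
\end{proof}

Let $g\notin Z$. Then $h(X(g),\ell)>0$ for $\ell\ne0$. By~\eqref{eq:key}, the map $\ell\mapsto(\nabla^-\ell,\nabla^+\ell)$ is an isomorphism of $\R^6$, and
\begin{equation}\label{eq:pf}
|\nabla^-\ell|=|\nabla^+\ell|\iff\Pf\ell=0 .
\end{equation}
The transposed map
\begin{equation}\label{eq:iso}
(\omega_-,\omega_+)\mapsto dX(\omega_-g+g\omega_+)
\end{equation}
is an isomorphism too. In particular, $X$ is a submersion outside $Z$.

We also record some elementary properties of geodesics. If $u$ is not constant, let $P$ be its minimal period, with $P=\infty$ if $u$ is not periodic.

\begin{lem}\label{lem:3}
{\rm(a)} If $u$ is constant along a geodesic, then $f\equiv0$.

{\rm(b)} Along any geodesic, $f(\tau,t)=\dot u(\tau)t^4/12+O(t^6)$ as $t\to0$.

{\rm(c)} Let $u$ be nonconstant. If $\dot u(\tau)=0$, then $u$ is even about $\tau$. If $\dot u(\tau)\neq0$ and $t>0$, then $u(s_0)=u(s_1)$ exactly when $t$ is a multiple of $P$.
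\end{lem}
\begin{proof}
(a) Here $|w|$ and $|p_1+ip_2|$ are constant, and $[p_1+ip_2,w]=\dot u=0$. So either $w=0$, or $p_1+ip_2=\mu w$ with a real constant $\mu$. In the second case $\dot w=i(u_6-\mu u)w$. In both cases the reversed control in~\eqref{eq:sym} is a rotated one. Hence $F=-F$ at the end of every arc.

(b) By Taylor's formula and $n\cdot\dot n=0$,
$$f=\tfrac{t^4}{24}\bigl(u\,n\cdot\dddot n+(un)''\cdot\dot n\bigr)+O(t^6).$$
We have $n\cdot\dddot n=-3\dot n\cdot\ddot n$, $|\dot n|^2=1-u^2$ and $\dot n\cdot\ddot n=-u\dot u$. So the bracket equals $2\dot u$.

(c) By~\eqref{eq:quartic}, $\ddot u$ is a polynomial in $u$, which gives the first claim. If $u(s_0)=u(s_1)$, then $\dot u(s_0)=\pm\dot u(s_1)$. With the plus sign, $t$ is a period. With the minus sign, $u$ is even about $\tau$, and so $\dot u(\tau)=0$.
\end{proof}

\section{Convexity of the balls}\label{sec:3}

Let $K_t=\{Y\in\K:\ D(Y)\le t\}$. This compact set is the image under $X$ of the ball of radius $t$ in $\Gh$, and the ball is its full preimage.

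Call a Lipschitz curve $Y(s)$ in $\K$ \emph{admissible} if, for almost all $s$,
$$\ell\cdot\dot Y\le h(Y,\ell)\qquad\text{for all $\ell$ with }\Pf\ell=0 .$$
By Lemma~\ref{lem:2}, convex combinations of admissible curves are admissible. By~\eqref{eq:key}, the curve $X(g(s))$ is admissible whenever
\begin{equation}\label{eq:twosided}
\dot g=\omega_-g+g\omega_+,\qquad |\omega_-|+|\omega_+|\le1 .
\end{equation}
This includes all horizontal curves of speed at most $1$. Inside $\K^\circ$ there is a converse.

\begin{lem}\label{lem:4}
If $Y:[t_0,t_1]\to\K^\circ$ is admissible, then $D(Y(t_1))\le D(Y(t_0))+t_1-t_0$.
\end{lem}
\begin{proof}
For $g\notin Z$, let $\omega_\pm(g,s)$ be the preimage of $\dot Y(s)$ under~\eqref{eq:iso}. It is smooth in $g$ and linear in $\dot Y(s)$. Solve $\dot g=\omega_-g+g\omega_+$, starting from a point over $Y(t_0)$. Then $X(g(s))=Y(s)$. By Lemma~\ref{lem:1} the solution stays in a compact subset of $\Gh\setminus Z$, so it exists on all of $[t_0,t_1]$.

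At a given $s$, choose $\ell$ so that $\nabla^\pm\ell$ are unit vectors with $\nabla^\pm\ell\cdot\omega_\pm=|\omega_\pm|$. By~\eqref{eq:pf} and~\eqref{eq:key}, $\Pf\ell=0$ and $h=1$. Thus $|\omega_-|+|\omega_+|=\ell\cdot\dot Y\le1$ almost everywhere.

Now $g(s)=g_-(s)\,g(t_0)\,g_+(s)$, where $\dot g_-=\omega_-g_-$, $\dot g_+=g_+\omega_+$ and $g_\pm(t_0)=e$. The curves $g_+$ and $g_-^{-1}$ are horizontal, with controls $\omega_+$ and $-\omega_-$. It remains to use $\dhat(gg')\le\dhat(g)+\dhat(g')$ and $\dhat(g^{-1})=\dhat(g)$.
\end{proof}

\begin{prop}\label{prop:1}
The set $K_t$ is convex for every $t\geq0$.
\end{prop}
\begin{proof}
Let $t>0$. Any two points of $K_t$ are the ends of admissible curves $Y_0,Y_1:[0,t]\to\K$ that start at $X(e)$.

We need a third admissible curve that lies in $\K^\circ$ for $s>0$. Take a geodesic $\gamma$ with $\dot u(0)\ne0$. The curve $\gamma(-s/2)^{-1}\gamma(s/2)$ satisfies~\eqref{eq:twosided}. By Lemma~\ref{lem:3}(b), it lies outside $Z$ for small $s>0$. Let $Y_2$ follow its image under $X$ for a short time and then remain constant.

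For $0\le\theta\le1$ and $0<\delta<1$, the curve
$$Y=(1-\delta)\bigl((1-\theta)Y_0+\theta Y_1\bigr)+\delta Y_2$$
is admissible and lies in $\K^\circ$ for $s>0$. Lemma~\ref{lem:4} gives $D(Y(t))\le D(Y(s))+t-s$. Let $s\to0$ and then $\delta\to0$. Since $D$ is continuous, $(1-\theta)Y_0(t)+\theta Y_1(t)\in K_t$.
\end{proof}

\section{Expression for the cut time in the lifted problem}\label{sec:4}

Let $\mathcal E:L^2([0,t],\R^3)\to\Gh$ be the end-point map. Let $\gamma$ be the trajectory from $e$ with control $\omega$, and let $g=\gamma(t)$. Then
\begin{equation}\label{eq:dE}
d\mathcal E(v)=\int_0^t\gamma(s)\,v(s)\,\gamma(s)^{-1}g\,ds .
\end{equation}

\begin{lem}\label{lem:5}
Let $g\notin Z$. Then $d\mathcal E$ is surjective, that is, $\gamma$ is not abnormal. If $\gamma$ is a geodesic, its covector at $g$ has the form $\ell\cdot dX$, where
\begin{equation}\label{eq:ell}
\nabla^-\ell=\omega(0),\qquad \nabla^+\ell=\omega(t),\qquad \Pf\ell=0,\qquad h(X(g),\ell)=1 .
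\end{equation}
\end{lem}
\begin{proof}
Suppose that $\lambda\circ d\mathcal E=\mu\langle\omega,\cdot\rangle_{L^2}$, where either $\mu=0$, or $\mu=1$ and $\gamma$ is a geodesic. The variation $v=(0,iw)$ is orthogonal to $\omega$. By~\eqref{eq:sym}, $d\mathcal E(v)$ spans the tangent line to the fibre of $X$. So $\lambda=\ell\cdot dX$ for some $\ell$.

By~\eqref{eq:dE}, $\lambda(\gamma(s)v\gamma(s)^{-1}g)=\mu\,\omega(s)\cdot v$ for all $v\in\R^3$ and, by continuity, for all $s$. Take $s=0$ and $s=t$. For $\mu=0$ we get $\nabla^\pm\ell=0$, so $\ell=0$. For $\mu=1$ we get the first two equalities in~\eqref{eq:ell}. The other two follow from~\eqref{eq:pf} and~\eqref{eq:key}.
\end{proof}

The first two equalities in~\eqref{eq:ell} form a nonsingular linear system for $\ell$. So $\ell$ is given explicitly by the end point of the arc and the controls at its two ends.

Fix a geodesic $\gamma$ with nonconstant $u$, and put
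$$g(\tau,t)=\gamma(s_0)^{-1}\gamma(s_1),\qquad X(\tau,t)=X(g(\tau,t)).$$
Where $f(\tau,t)\neq0$, let $\ell(\tau,t)$ be the covector~\eqref{eq:ell} of this arc. It is analytic in $(\tau,t)$.

\begin{lem}\label{lem:6}
Where $f\ne0$,
$$\partial_t\ell=-\partial_Yh(X,\ell),\qquad \ell\cdot\partial_tX=1,\qquad \partial_\tau X=\tfrac12\eps^2F\,\partial_\ell\Pf\ell,\qquad \partial_\tau\ell=0 .$$
\end{lem}
\begin{proof}
Outside $Z$, the function $\eps^2F=\pm\sqrt{\det\Gamma}$ is locally a function of $X$. Put
$$H_\pm(X,\ell)=\tfrac12h^2\pm\tfrac14\eps^2F\Pf\ell .$$
By~\eqref{eq:key}, $H_+$ is the SR Hamiltonian restricted to the covectors $\ell\cdot dX$. Complete $X$ to local coordinates on $\Gh$. By Lemma~\ref{lem:5}, the momentum conjugate to the seventh coordinate vanishes along the extremal. So for fixed $s_0$ Hamilton's equations read
$$\partial_{s_1}X=\partial_\ell H_+,\qquad \partial_{s_1}\ell=-\partial_XH_+ .$$

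The reversal of controls in~\eqref{eq:sym} is an isometry of $L^2$ that replaces $\mathcal E$ by $\iota\circ\mathcal E$, and $X\circ\iota=X$. Hence the curve with control $(u,\bar w)(-s)$ is a geodesic. Its arc over $[-s_1,-s_0]$ has the same $X$ and $\ell$, and the opposite $F$. Thus for fixed $s_1$,
$$-\partial_{s_0}X=\partial_\ell H_-,\qquad -\partial_{s_0}\ell=-\partial_XH_- .$$
Now use $\partial_\tau=\partial_{s_0}+\partial_{s_1}$ and $\partial_t=\frac12(\partial_{s_1}-\partial_{s_0})$, together with $\Pf\ell=0$, $h=1$ and the homogeneity of $h$ in $\ell$.
\end{proof}

Until the independence of $\tau$ is proved, we write $T(\tau)$ for~\eqref{eq:T}. It is positive by Lemma~\ref{lem:3}(b).

\begin{lem}\label{lem:7}
If $\dot u(\tau)\ne0$ and $0<t<T(\tau)$, then
\begin{equation}\label{eq:support}
\ell(\tau,t)\cdot\bigl(Y-X(\tau,t)\bigr)\le0\qquad\text{for all }Y\in K_t .
\end{equation}
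\end{lem}
\begin{proof}
We omit $\tau$ from the notation. Choose $t_0\in(0,t)$ so small that the arc of length $2t_0$ with midpoint $\tau$ is minimizing. Then $X(t_0)\in K_{t_0}$, while $X(s)\notin K_{t_0}$ for $t_0<s\le2t_0$. By Proposition~\ref{prop:1}, some linear function $\ell_0\ne0$ attains its maximum over $K_{t_0}$ at $X(t_0)$.

Every control in the ball $\|\cdot\|^2\le t_0$ of $L^2([0,t_0],\R^3)$ gives a curve of length at most $t_0$. So the control $\omega$ of our arc maximizes $\ell_0\cdot X\circ\mathcal E$ over this ball, and
$$\ell_0\cdot dX\circ d\mathcal E=\mu\langle\omega,\cdot\rangle_{L^2}\quad\text{with }\mu\ge0 .$$
Since $dX\circ d\mathcal E$ is surjective, $\ell_0=\mu\,\ell(t_0)$ and $\mu>0$. Thus~\eqref{eq:support} holds at time $t_0$.

Any point of $K_t$ is the end of an admissible curve $Y(s)$, $s\in[0,t]$, with $Y(s)\in K_s$. Put $\psi(s)=\ell(s)\cdot(Y(s)-X(s))$, so that $\psi(t_0)\le0$. On $[t_0,t]$ we have $f\neq0$. There Lemma~\ref{lem:6} and the concavity of $h(\cdot,\ell)$ give
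$$\dot\psi\le h(Y,\ell)-h(X,\ell)-\partial_Yh(X,\ell)\cdot(Y-X)\le0$$
almost everywhere. Hence $\psi(t)\le0$.
\end{proof}

If $Y\in\K^\circ$ and $D(Y)<t$, then $Y$ is an interior point of $K_t$. So~\eqref{eq:support} implies
\begin{equation}\label{eq:lower}
Y\in\K^\circ,\quad \ell(\tau,t)\cdot\bigl(Y-X(\tau,t)\bigr)\ge0\quad\Longrightarrow\quad D(Y)\ge t .
\end{equation}

\begin{prop}\label{prop:2}
Let $u$ be nonconstant along a geodesic. Then $T$ does not depend on $\tau$, and an arc of the geodesic is minimizing in $\Gh$ if and only if its length is at most $T$. Moreover, $P\le T\le2P$.
\end{prop}
\begin{proof}
\textbf{I.} \emph{All arcs of length at most $T(\tau)$ are minimizing.} Let $t<T(\tau)$. By Lemma~\ref{lem:6}, $\partial_\tau\ell=0$ and $\ell\cdot\partial_\tau X=\eps^2F\Pf\ell=0$. So the function $\tau'\mapsto\ell(\tau,t)\cdot X(\tau',t)$ is constant near $\tau$. It is analytic on $\R$, hence constant everywhere. By~\eqref{eq:lower}, $\dhat(g(\tau',t))=t$ whenever $f(\tau',t)\ne0$. Such $\tau'$ are dense. By continuity the equality holds for all $\tau'$, and also for $t=T(\tau)$ if this number is finite.

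\textbf{II.} \emph{Arcs with midpoint $\tau$ and length greater than $T(\tau)$ are not minimizing.} At $g=g(\tau,T(\tau))$ we have $F=0$. So $Q$ and $S$ are linearly dependent over $\R$, and $\rho_\theta\iota g=g$ for some $\theta$. By~\eqref{eq:sym}, there is a second arc of the same length from $e$ to $g$. Its forward control is that of the first arc reflected about the midpoint. The two arcs differ because $\dot u(\tau)\neq0$.

Suppose that a longer arc with midpoint $\tau$ is minimizing. After shortening it slightly, we may assume that it has $f\ne0$. Replace its middle part by the second arc. The result is a minimizer that is not abnormal (Lemma~\ref{lem:5}), hence analytic. It coincides with $\gamma$ on an interval but not everywhere, which is a contradiction.

\textbf{III.} \emph{Independence of $\tau$.} If $\dot u(\tau')\ne0$, then Steps I and II give $T(\tau)\le T(\tau')$. By symmetry, the two are equal. Any arc longer than $T$ contains an arc longer than $T$ whose midpoint is not a critical point of $u$. So it is not minimizing.

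\textbf{IV.} \emph{Bounds for $T$.} Let $\dot u(\tau)\ne0$. By Lemma~\ref{lem:2}, \eqref{eq:ell} and~\eqref{eq:geom}, the last component of $\ell(\tau,t)$ is
$$\nu(t)=4\,\frac{u(s_1)-u(s_0)}{f(\tau,t)},\qquad 0<t<T .$$
It is positive for small $t$ by Lemma~\ref{lem:3}(b). It is nonincreasing by Lemma~\ref{lem:6}, because $h$ is nondecreasing in $M$. By Lemma~\ref{lem:3}(c), its numerator vanishes exactly at the multiples of $P$. If $T<P$, then $\nu(t)\to+\infty$ as $t\to T$, which is impossible. If $T>2P$, then $\nu(P)=\nu(2P)=0$, so $\nu$ vanishes on $[P,2P]$. This is impossible too.
\end{proof}

Call an arc of a geodesic \emph{short} if $u$ is nonconstant and the length of the arc is less than $T$. By continuity in $\tau$, \eqref{eq:support} and~\eqref{eq:lower} hold for every short arc with $f\ne0$.

\begin{prop}\label{prop:3}
Every $g\in\Gh\setminus Z$ is the end of exactly one short arc from $e$. This arc is the only minimizer to $g$, and $g$ is not conjugate to $e$ along it. The function $D$ is analytic on $\K^\circ$, and there
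\begin{equation}\label{eq:D}
D(Y)=\max\bigl\{t:\ \ell(\tau,t)\cdot(Y-X(\tau,t))\ge0\bigr\},
\end{equation}
where the maximum is taken over all short arcs with $f\ne0$ of all geodesics.
\end{prop}
\begin{proof}
A minimizer to $g$ is a geodesic by Lemma~\ref{lem:5}, and its control $u$ is nonconstant by Lemma~\ref{lem:3}(a). Its length is at most $T$. It is not equal to $T$, because $f(\tau,T)=0$ for a dense set of $\tau$, hence for all $\tau$. So the minimizer is short. Conversely, short arcs are minimizing.

A short arc to $g$ extends to a longer minimizer that still ends outside $Z$. Any minimizer to $g$, followed by this extension, is therefore analytic. This proves uniqueness.

By Lemmas~\ref{lem:3}(b) and~\ref{lem:5}, the geodesic has no abnormal segments. So $g$ is not conjugate, by (F2), and $\dhat$ is analytic near $g$, by (F3). Since $X$ is an analytic submersion outside $Z$, the function $D$ is analytic on $\K^\circ$. In~\eqref{eq:D}, the inequality $\ge$ is~\eqref{eq:lower}. Equality is attained on a minimizer to a point over $Y$.
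\end{proof}

\section{Optimal controls on $\SE$}\label{sec:5}

Let $g\in\SE$, and let $(q,r)$ be one of its two lifts to $\widetilde{\SE}$. The points of $\Gh$ over $g$ are $(\pm q,\pm r,U)$ with $U\in\R$. With $z=\pm e^{-U/2}$, their images under $X$ fill a parabola without its vertex:
\begin{equation}\label{eq:parabola}
Y_g(z)=\bigl(zA,\ zB,\ z^2/2,\ M/2\bigr),\qquad z\in\R\setminus\{0\}.
\end{equation}
Put $\varphi_g(z)=D(Y_g(z))$. Since $\varphi_g(z)\ge|U|=2\bigl|\ln|z|\bigr|$, this function tends to infinity as $z\to0$ and as $z\to\pm\infty$. Horizontal curves lift to $\Gh$ with the same length. Therefore
\begin{equation}\label{eq:d}
d(g)=\min_{z\neq0}\varphi_g(z)=\min\{t:\ K_t\text{ meets the parabola }Y_g\}.
\end{equation}
A minimizer in $\SE$ lifts to a minimizer in $\Gh$. So the cut time of a geodesic of $\SE$ with nonconstant $u_3$ satisfies $t_{\rm cut}\le T$.

\begin{prop}\label{prop:4}
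Let $g\in\SE\setminus Z$. Then $\varphi_g$ is analytic. Its critical points are in bijection with the short arcs of geodesics of $\SE$ from $e$ to $g$. Under this bijection:
\begin{enumerate}
\item[(a)] the global minimum points, which are finite in number, correspond to the minimizers;
\item[(b)] the degenerate critical points correspond to the arcs along which $g$ is conjugate to $e$.
\end{enumerate}
\end{prop}
\begin{proof}
The curve~\eqref{eq:parabola} lies in $\K^\circ$. By Proposition~\ref{prop:3}, $\varphi_g$ is analytic and each $z$ corresponds to exactly one short arc in $\Gh$. The final covector of this arc is the differential of $\dhat$, so its momentum $c$ equals $\partial_U\dhat$. The covector is unique, by Lemma~\ref{lem:5}. Hence the arc is the lift of a geodesic of $\SE$ exactly when $c=0$, that is, when $\varphi_g'(z)=0$. Claim (a) follows from~\eqref{eq:d}, because $\varphi_g$ is analytic and tends to infinity at the ends of both half-lines.

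Near a short arc that ends outside $Z$, the exponential map of $\Gh$ is a local diffeomorphism. The $c$-component of its inverse is $\partial_U(\dhat^2/2)$. The exponential map of $\SE$ is its restriction to $\{c=0\}$, followed by the projection along $\partial_U$. This composition is singular exactly when $\partial_U$ is tangent to the image of $\{c=0\}$, that is, when $\partial_U^2(\dhat^2/2)=0$. At a critical point this means $\varphi_g''(z)=0$.
\end{proof}

When the supporting hyperplane~\eqref{eq:support} separates $K_t$ from the whole parabola, optimality can be read off from the arc itself. Put
$$m_\pm(\tau,t)=\bigl|x(s_1)-x(s_0)\pm(n(s_0)+n(s_1))\bigr|^2 .$$

\begin{prop}\label{prop:5}
A short arc of a geodesic of $\SE$ with $f\ne0$ is minimizing in $\SE$ if
\begin{equation}\label{eq:test}
f\,\partial_\tau m_-\le0\qquad\text{or}\qquad f\,\partial_\tau m_+\ge0 .
\end{equation}
If one of these inequalities holds strictly, it is the only minimizer.
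\end{prop}
\begin{proof}
Let the lifted arc end at $(q,r,U)$, over $g$, and let $\ell=(a,b,\kappa,\nu)$ be its covector. Since $c=0$, the quadratic polynomial $\ell\cdot Y_g(z)$ has a critical point at $z=\eps$. Thus
$$\ell\cdot\bigl(Y_g(z)-Y_g(\eps)\bigr)=\tfrac12\kappa(z-\eps)^2 .$$
If $\kappa\ge0$, then $\varphi_g\ge t$ by~\eqref{eq:lower}. If $\kappa>0$, then $\varphi_g(z)>t$ for $z\neq\eps$ by~\eqref{eq:support}.

The last component of $\partial_\tau X$ in Lemma~\ref{lem:6} gives $\partial_\tau M=\eps^2F\kappa$. By~\eqref{eq:geom} this reads $\partial_\tau m_-=-\eps^2f\kappa$. So the first inequality in~\eqref{eq:test} means $\kappa\ge0$. The isometry $(x,R)\mapsto(-x,R)$ changes the sign of $f$ and exchanges $m_\pm$, which gives the second.
\end{proof}

Finally we show that the bound $t_{\rm cut}\le T$ is sharp on $\SE$, and that the minimization over $z$ cannot be dropped.

\begin{prop}\label{prop:6}
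{\rm(a)} There are geodesics of $\SE$ with nonconstant $u_3$ and $t_{\rm cut}<T$.

{\rm(b)} There is a nonempty relatively open, five-dimensional part of $Z\subset\SE$ such that every minimizer to any of its points has nonconstant $u_3$ and has length $t_{\rm cut}=T$.
\end{prop}
\begin{proof}
(a) Let $q=j$ and $r=k/2$. Then $g\notin Z$, and $(q,r,U)^{-1}=(-q,-r,-U)$. Hence $\varphi_g(-1/z)=\varphi_g(z)$, and $\varphi_g$ has at least two global minimum points. They give two short minimizers in $\SE$. By (F4) and analyticity, neither can be extended as a minimizer.

(b) In this proof minimizers have constant speed on $[0,1]$, so they minimize the energy $\int(u^2+|w|^2)\,ds$. By weak compactness in $L^2$ and continuity of $d$, minimizing controls for convergent end points converge in $L^2$, along a subsequence, to a minimizing control.

Fix $\theta$ with $2\pi(1-1/\sqrt3)<\theta<\pi$. Let $g_\delta=(\delta e_1,R_\theta)$, where $R_\theta$ is the rotation about $e_3$ through the angle $\theta$. The minimizers to $g_0$ have $u=0$ and solve the SR problem on $\SO$. By~\cite{BR}, along them $n$ runs once around a circle through $e_3$ of angular radius $\vartheta$, where $2\pi(1-\cos\vartheta)=\theta$. These minimizers form one orbit of the rotations about $e_3$. Our choice of $\theta$ gives $\cos\vartheta>0$ and $\tan^2\vartheta>2$.

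Fix a path $n$ for which the matrix $N=\int_0^1nn^{\top}ds$ is invertible. The least value of $\int u^2$ under the condition $\int un=\delta e_1$ is $\delta^2e_1\cdot N^{-1}e_1$. It is attained only at $u=\delta\,n\cdot N^{-1}e_1$. For one of the circles above, with axis $v$,
$$N^{-1}=\frac{2}{\sin^2\vartheta}\,I+\Bigl(\frac1{\cos^2\vartheta}-\frac2{\sin^2\vartheta}\Bigr)vv^{\top},$$
and the bracket is positive. A circle with $v\perp e_1$ gives
$$d(g_\delta)^2\le d(g_0)^2+2\delta^2/\sin^2\vartheta .$$
On the other hand, every curve to $g_\delta$ has $\int|w|^2\ge d(g_0)^2$. So a minimizer to $g_\delta$, for small $\delta>0$, satisfies $e_1\cdot N^{-1}e_1\le2/\sin^2\vartheta$.

It follows that every limit of these minimizers as $\delta\to0$ is a circle with $v\perp e_1$. Along the corresponding subsequence, $u/\delta$ converges uniformly to
$$\frac{2\,n\cdot e_1}{\sin^2\vartheta}=\pm\frac{2\sin2\pi s}{\sin\vartheta}.$$
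Hence, for some small $\delta>0$, no minimizer to $g_\delta$ has a control $u$ that is even about $s=1/2$. By the compactness noted above, the same holds for all $g$ near $g_\delta$.

The point $g_\delta$ belongs to $Z$, and $Z$ is smooth there because $\delta\neq0$. Let $g\in Z$ be near $g_\delta$. A minimizer to $g$ is a geodesic by (F4). Its control $u$ is nonconstant, and by Lemma~\ref{lem:3}(c) we have $\dot u\ne0$ at the midpoint. Since $f=0$, its length is at least $T$. Its length is also at most $t_{\rm cut}$, and $t_{\rm cut}\le T$.
\end{proof}

\section{Conclusion}\label{sec:6}

Propositions~\ref{prop:1}--\ref{prop:6} give the following two theorems.

\begin{teo}\label{thm:1}
Consider the SR problem on $\SE$ with prescribed homotopy class and prescribed signed length $\int u_3\,dt$, that is, the problem on $\Gh$.
\begin{enumerate}
\item The distance from the identity is $D\circ X$, where $X$ is given by~\eqref{eq:X}. Every sublevel set $K_t$ of $D$ is convex.
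\item The cut time of every geodesic with nonconstant $u_3$ equals the root $T$ defined by~\eqref{eq:f} and~\eqref{eq:T}. It does not depend on the starting point on the geodesic. If $u_3$ has minimal period $P$, then $P\le T\le2P$. If $u_3$ is not periodic, then $T=\infty$.
\item Every point outside the hypersurface $Z$ is reached by a unique minimizer, which is the only geodesic arc of length less than $T$ from $e$ to this point. Outside $Z$ the distance is analytic and is given by~\eqref{eq:D}.
\end{enumerate}
\end{teo}

\begin{teo}\label{thm:2}
Consider the SR problem~\eqref{eq:sys} on $\SE$.
\begin{enumerate}
\item For every $g$, the distance $d(g)$ is the first time at which the convex set $K_t$ meets the parabola~\eqref{eq:parabola}. Equivalently, it is the minimum of the function $\varphi_g$ of one real variable.
\item If $g\notin Z$, then $\varphi_g$ is analytic, and the optimal controls are in bijection with its finitely many global minimum points. Such a point $g$ lies in the cut locus, meaning that it is reached by several minimizers or is conjugate along one, exactly when the global minimum of $\varphi_g$ is attained more than once or is degenerate.
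\item Every geodesic with nonconstant $u_3$ has $t_{\rm cut}\le T$. Equality holds for all minimizers to the points of a five-dimensional part of $Z$, and the inequality is strict for some geodesics. An arc of length less than $T$ with $f\neq0$ is minimizing if it satisfies~\eqref{eq:test}.
\end{enumerate}
\end{teo}

Two questions remain open. We have not found the cut time of the geodesics with constant $u_3$. They stay in $Z$ by Lemma~\ref{lem:3}(a), so they play no role for end points outside $Z$. We also have no closed formula for the minimum points of $\varphi_g$, and hence none for the cut time on $\SE$ when it is less than $T$. A uniform bound on the number of these points would be the natural next step.

\end{document}
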